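# Relaxing the Restrictions on Complex Role Inclusions for OBDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex role inclusions (CRIs) $r\cdot s\sqsubseteq t$ let DL-Lite ontologies propagate information along hierarchies in the data. Andreşel, Ibáñez-García, Ortiz and Šimkus (2018) control them by requiring the right factor $s$ to be simple, and by making TBoxes either non-recursive or recursion safe. We determine the combined complexity of consistency when these restrictions are lifted.

Their non-recursive fragment is already harder than was claimed. Its rewritings may need conjunctive queries of exponential size, and consistency is PSpace-complete, where coNP was stated. Without simplicity, a case they left open, non-recursive TBoxes become coNExpTime-complete.

Recursion safety combines a condition on cycles with a guard condition. Under the guard alone, consistency is NLogSpace-complete. Under the condition on cycles alone, it is coNExpTime-complete for simple right factors and 2ExpTime-complete for arbitrary ones. With neither condition it is undecidable, even for a fixed TBox with simple right factors.

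## 1. Introduction

In *ontology-based data access* (OBDA), data is queried through the vocabulary of an ontology. The DL-Lite family is the usual choice of language, because its queries can be compiled into first-order (FO) queries over the data. Some everyday inferences are beyond its reach. If a recital takes place in a hall and the hall lies in Graz, then a query for events in Graz should return the recital. This calls for a *complex role inclusion* (CRI):

$$\mathrm{occursIn}\cdot\mathrm{locatedIn}\sqsubseteq\mathrm{occursIn}.$$

Starting from this axiom, Andreşel, Ibáñez-García, Ortiz and Šimkus [AIOŠ18] introduced $\textit{DL-Lite}^{\mathcal{HR}}$. In this logic the right factor of a CRI must be *simple*, that is, not itself implied by a CRI. They studied two fragments:

- *Non-recursive* TBoxes have no cyclic dependencies through CRIs.
- *Recursion safe* TBoxes allow loops like the one above, provided that all right factors are *guarded*: no existential axiom may create them.

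Natural axioms violate these restrictions. Consider adding either of

$$\mathrm{Venue}\sqsubseteq\exists\mathrm{locatedIn},\qquad \mathrm{performsIn}\cdot\mathrm{occursIn}\sqsubseteq\mathrm{appearsIn}.$$

The first breaks the guard. The second has a non-simple right factor, a case that [AIOŠ18] leaves for future work. We ask how far the restrictions can be relaxed, and give the answer in Table 1.

| | guarded right factors | simple right factors | arbitrary right factors |
|---|---|---|---|
| **no recursion** | NLogSpace | PSpace$^{\dagger}$ (Thm. 3) | coNExpTime (Thm. 6) |
| **loops only** | NLogSpace$^{\ddagger}$ | coNExpTime (Thm. 5) | 2ExpTime (Thm. 7) |
| **any recursion** | NLogSpace (Thm. 4) | undecidable (Thm. 1) | undecidable |

*Table 1: Combined complexity of consistency. All decidable entries are completeness results. The cells $\dagger$ and $\ddagger$ are the two fragments of [AIOŠ18], stated there to be coNP-complete and in PTime, respectively.*

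Three points stand out.

First, the non-recursive fragment needs a correction. Lemma 2 of [AIOŠ18] asserts that all conjunctive queries in a rewriting have polynomial size, and we give a counterexample. The coNP and NP upper bounds derived from that lemma (Theorems 1 and 2 there) fail unless NP = PSpace. FO-rewritability itself is unaffected.

Second, the tractability of recursion safe TBoxes is due to the guard. With the guard in place, the condition on cycles can be removed, and the polynomial-time bound improves to that of plain DL-Lite.

Third, removing the guard leads to coNExpTime-completeness, although every CRI extends a path by a single edge and every recursive CRI is a loop. This is our main technical result.

## 2. Preliminaries

We use the normal form of [AIOŠ18]. A *TBox* $\mathcal T$ is a finite set of axioms

$$A\sqsubseteq A',\quad A\sqsubseteq\exists p,\quad \exists p\sqsubseteq A,\quad p\sqsubseteq s,\quad p\sqsubseteq s^-,\quad r\cdot s\sqsubseteq t,\quad \mathbf{disj}(A,A'),\quad \mathbf{disj}(p,s),$$

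where $A,A'$ are concept names and $p,r,s,t$ are role names. Axioms of the first six forms are *positive*, and the name on their right-hand side is their *head*. The *right factor* of a CRI $r\cdot s\sqsubseteq t$ is $s$. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $p(a,b)$. The semantics is the usual one. Throughout, $n\ge 1$ bounds the number of symbols in $\mathcal T$.

**Chase.** An *element* is a word $ap_1\cdots p_j$ consisting of an individual and $j\geq0$ role names. Its *depth* is $j$, and it is a *null* if $j\geq1$. We call $dp$ a *child* of $d$.

The set $\mathit{chase}(\mathcal T,\mathcal A)$ is the least set of facts that contains $\mathcal A$ and is closed under the positive axioms, read as rules. The rule for $A\sqsubseteq\exists p$ derives the *generating fact* $p(d,dp)$ from $A(d)$. As usual, the chase satisfies the positive axioms and maps homomorphically into every model of $(\mathcal T,\mathcal A)$.

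**Queries.** A *match* of a Boolean conjunctive query (CQ) in a set of facts is a homomorphism that fixes individuals. The knowledge base $(\mathcal T,\mathcal A)$ is inconsistent iff the chase has a match for $\{A(x),A'(x)\}$ or $\{p(x,y),s(x,y)\}$, for one of its disjointness axioms. If it is consistent, it entails a Boolean CQ iff the CQ has a match in the chase. *Instance checking* asks whether an assertion $A(a)$ is entailed.

Answer variables can be instantiated, equality atoms eliminated, and connected components treated separately. For upper bounds it therefore suffices to decide whether a connected Boolean CQ has a match in the chase.

## 3. DL-Lite with Complex Role Inclusions

We first separate the restrictions of [AIOŠ18], so that they can be combined freely. The *recursion graph* of $\mathcal T$ has an edge from the head of each positive axiom to each name on its left-hand side. Write $p\preceq s$ if a possibly empty sequence of role inclusions, with or without inverses, leads from $p$ to $s$. A role name $s$ and its inverse are *simple* if no head $t$ of a CRI has $t\preceq s$.

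**Definition 1.** A TBox is

- *simple* if all its right factors are simple;
- *guarded* if it is simple and has no axiom $A\sqsubseteq\exists p$ with $p\preceq s$ for a right factor $s$;
- *non-recursive* if no head of a CRI lies on a cycle of the recursion graph;
- *loop-recursive* if, for every CRI $r\cdot s\sqsubseteq t$ with $t$ on a cycle, we have $r=t$ and the strongly connected component of $t$ is $\{t\}$.

The $\textit{DL-Lite}^{\mathcal{HR}}$ TBoxes are the simple ones. The fragment $\textit{DL-Lite}^{\mathcal{HR}}_{\mathsf{non\text{-}rec}}$ consists of the simple non-recursive TBoxes, and the recursion safe TBoxes are the guarded loop-recursive ones.

### 3.1 Defining concepts and roles

All our lower bounds use one observation: a simple role may be created by a concept that depends on CRIs, and can then serve as a test for that concept.

**Definition 2.** Fix a set of *base* names and a positive, CRI-free TBox $\mathcal T_0$ over them. A *definition* introduces a fresh name $C$ or $t$ from base names and previously defined names, by adding the axioms below. The auxiliary names $f,g,t'$ are fresh each time, and $[A]$ denotes the identity relation on $A$.

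| definition | axioms |
|---|---|
| $C:=A\sqcup B$ | $A\sqsubseteq C,\ B\sqsubseteq C$ |
| $C:=\exists r$ | $\exists r\sqsubseteq C$ |
| $t:=r\cup s$ | $r\sqsubseteq t,\ s\sqsubseteq t$ |
| $t:=r^-$ | $r\sqsubseteq t^-$ |
| $t:=[A]$ | $A\sqsubseteq\exists f,\ f\sqsubseteq g^-,\ f\cdot g\sqsubseteq t$ |
| $t:=r\cdot[A]$ | $A\sqsubseteq\exists f,\ f\sqsubseteq g^-,\ r\cdot f\sqsubseteq t',\ t'\cdot g\sqsubseteq t$ |
| $t:=r\cdot s$ | $r\cdot s\sqsubseteq t$ |
| $t:=r\cdot s^*$ | $r\sqsubseteq t,\ t\cdot s\sqsubseteq t$ |

Nested expressions abbreviate sequences of definitions, with products associated to the left. An empty union is a fresh name without axioms. We also write

$$\exists r.A=\exists(r\cdot[A]),\qquad A\sqcap B=\exists([A]\cdot[B]),\qquad [A]\cdot r=(r^-\cdot[A])^-.$$

**Lemma 1.** *Let $\mathcal T$ extend $\mathcal T_0$ by a sequence of definitions, and let $\mathcal A$ use only base names. In $\mathit{chase}(\mathcal T,\mathcal A)$, each defined name has the extension given by its defining expression, evaluated over $\mathit{chase}(\mathcal T_0,\mathcal A)$. Moreover:*

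1. *$\mathcal T$ is loop-recursive, and it is non-recursive if no star is used.*
2. *$\mathcal T$ is simple if $s$ is a base role in every use of the last two forms.*

*Proof.* The axioms of a definition have fresh heads, so they do not change the extensions of earlier names. In the two forms with tests, $f$ has the extension $\{(d,df)\mid d\in A\}$ and $g$ is its inverse. Their composition is therefore $[A]$. The other forms are immediate, and the first claim follows by induction.

The only new cycles are the loops of the last form, which gives (1). The base roles stay simple. The roles $f$ and $g$ are also simple, since the only role inclusion into either of them is $f\sqsubseteq g^-$. This gives (2). ∎

**The tree of words.** For a finite alphabet $\Sigma$, let $\mathcal T_\Sigma$ contain, for each $\sigma\in\Sigma$,

$$N\sqsubseteq\exists c_\sigma,\qquad c_\sigma\sqsubseteq u_\sigma^-,\qquad \exists u_\sigma\sqsubseteq N.$$

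For each set $X\subseteq\Sigma$ that a construction uses, we add base roles $c_X,u_X$ with $c_\sigma\sqsubseteq c_X$ and $u_\sigma\sqsubseteq u_X$ for $\sigma\in X$. We omit the subscript when $X=\Sigma$, and define $L_X:=\exists u_X$.

Over $\mathcal A_0=\{N(a),\mathit{Root}(a)\}$, the chase of $\mathcal T_\Sigma$ is the tree $\Sigma^*$ with root $a$. The role $c_X$ appends a letter from $X$, the role $u_X$ removes one, and $L_X$ holds at the words that end in such a letter.

Our hardness proofs define a concept $\mathit{Goal}$ over $\mathcal T_\Sigma$ such that $\mathit{Goal}(a)$ is entailed exactly for positive instances. This proves hardness of instance checking over consistent knowledge bases. Adding $\mathbf{disj}(\mathit{Goal},\mathit{Root})$ proves the same for inconsistency.

### 3.2 Simple TBoxes with arbitrary recursion

Simplicity makes recursion on roles linear. By taking inverses, however, a path can be extended at both ends.

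**Theorem 1.** *There is a fixed $\textit{DL-Lite}^{\mathcal{HR}}$ TBox, without role disjointness axioms, for which consistency of a given ABox is undecidable.*

*Proof.* There are disjoint alphabets $\Gamma,J$ and morphisms $\varphi,\psi:J^*\to\Gamma^*$ for which it is undecidable, given $x\in\Gamma^+$, whether $x\varphi(w)=\psi(w)$ for some $w\in J^*$. This follows by applying the standard reduction to the modified Post correspondence problem [HU79, §8.5] to a universal machine, since only the first pair depends on the input.

Let $\Sigma=\Gamma\cup J$. For $x=x_1\cdots x_k$, take the ABox

$$\{\mathit{Root}(b_0),\ \mathit{Start}(b_k)\}\cup\{u_{x_i}(b_i,b_{i-1})\mid 1\le i\le k\}.$$

In its chase under $\mathcal T_\Sigma$, the roles $u_\sigma$ form a tree with root $b_0$. Every word is spelled by a $c$-path from $b_k$.

For $\chi\in\{\varphi,\psi\}$, take a fresh role $t_\chi$ and require $[N]\sqsubseteq t_\chi$. For each $j\in J$ with $\chi(j)=\gamma_1\cdots\gamma_l$, also require

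$$(t_\chi^-\cdot c_j)^-\cdot u_{\gamma_l}\cdots u_{\gamma_1}\sqsubseteq t_\chi .$$

The left-hand sides are expanded as in Definition 2, so all right factors are simple. The displayed left-hand side denotes $u_j\cdot t_\chi\cdot u_{\gamma_l}\cdots u_{\gamma_1}$. By induction, $t_\chi(d,e)$ is derived iff the path from $e$ down to $d$ spells $\chi(w)w^R$ for some $w$, and the node reached after $\chi(w)$ is in $N$. Here $w^R$ is the reverse of $w$. All tree nodes other than $b_0$ are in $N$.

The proof of Lemma 1 applies equally to definitions placed on top of these roles. Define

$$\mathit{Goal}:=\exists(c\cdot c^*).(\exists t_\varphi.\mathit{Start}\sqcap\exists t_\psi.\mathit{Root})$$

and add $\mathbf{disj}(\mathit{Goal},\mathit{Start})$. The result is inconsistent iff $x\varphi(w)w^R=\psi(v)v^R$ for some $v,w\in J^*$. As $\Gamma$ and $J$ are disjoint, this means that $v=w$ and $x\varphi(w)=\psi(w)$. Such a $w$ is non-empty because $x$ is. ∎

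## 4. Non-recursive $\textit{DL-Lite}^{\mathcal{HR}}$

### 4.1 The size of rewritings

A *UCQ-rewriting* of $q$ is a finite union of CQs that returns the certain answers to $q$ over every ABox consistent with $\mathcal T$.

**Theorem 2.** *For each $k\geq1$ there are a $\textit{DL-Lite}^{\mathcal{HR}}_{\mathsf{non\text{-}rec}}$ TBox with $O(k)$ axioms and a query $A_k(x)$ such that every UCQ-rewriting contains at least $2^{2^k}$ CQs with more than $2^k$ atoms each.*

*Proof.* Take $\mathcal T_0=\emptyset$ with base names $p_0,p_1,B_0,B_1$, and define

$$A_0:=B_0\sqcup B_1,\qquad A_{i+1}:=\exists p_0.A_i\sqcap\exists p_1.A_i\quad(i<k).$$

For $\lambda:\{0,1\}^k\to\{0,1\}$, let $\mathcal A_\lambda$ be the full binary tree of depth $k$, with edges $p_j(a_w,a_{wj})$ and leaf assertions $B_{\lambda(w)}(a_w)$. Choose its individuals outside the given rewriting. By Lemma 1, an ABox over the base names entails $A_k(b)$ iff some $\mathcal A_\mu$ maps homomorphically into it, with the root sent to $b$.

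Let $q_\lambda(x)$ be a CQ of the rewriting that returns the root of $\mathcal A_\lambda$. After eliminating equalities, read $q_\lambda$ as an ABox. It uses only base names, so by soundness some $\mathcal A_\mu$ maps into it, with the root sent to $x$.

The composed map $\mathcal A_\mu\to q_\lambda\to\mathcal A_\lambda$ preserves the root and hence is the identity. Thus $\mu=\lambda$, and $q_\lambda$ contains a copy of $\mathcal A_\lambda$. If $q_\lambda=q_{\lambda'}$, then $\mathcal A_\lambda$ maps into $\mathcal A_{\lambda'}$ preserving the root, so $\lambda=\lambda'$. ∎

**Example 1.** The rules S1–S7 of [AIOŠ18] rewrite an atom for $t:=r\cdot[A]$ as follows:

$$t(x,y)\ \leadsto\ t'(x,z),g(z,y)\ \leadsto^*\ r(x,v),f(v,z),f(y,z)\ \leadsto\ r(x,y),f(y,z)\ \leadsto\ r(x,y),A(y).$$

The simple atoms have turned into $A(y)$, and both remaining atoms may now be expanded by further CRIs. The proof of Lemma 2 in [AIOŠ18] overlooks this: it assumes that only the atom of the left factor can lead to another CRI step. △

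### 4.2 Small witnesses

We now replace that lemma by one that also covers loops. Let $\mathcal T$ be loop-recursive. List the strongly connected components of its recursion graph so that no edge leads to a later component. In this order, split the positive axioms into *layers*:

- Each component contributes a *linear layer*, consisting of the axioms other than CRIs whose head is in the component.
- If the component is $\{t\}$ for a CRI head $t$, a second layer follows. It contains the CRIs with head $t$, and also $t\sqsubseteq t^-$ if that axiom is in $\mathcal T$. This is a *loop layer* if $t$ lies on a cycle, and a *join layer* otherwise.

There are $h\le 2n$ layers. Let $I_0=\mathcal A$, and let $I_i$ be the closure of $I_{i-1}$ under layer $i$. Each layer preserves closure under the earlier ones, so $I_h=\mathit{chase}(\mathcal T,\mathcal A)$.

For a set $W$ of nulls, define $I_i^W$ in the same way, but allow the generating fact $p(d,dp)$ only if $dp\in W$. Then $I_i^W\subseteq I_i$, and $I_i^W$ grows with $W$.

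**Lemma 2.** *Let $\mathcal T$ be loop-recursive, and assume that the right factors in its loop layers are simple. Let $q$ be a connected Boolean CQ with $m$ atoms that has a match in $\mathit{chase}(\mathcal T,\mathcal A)$.*

1. *The query $q$ has a match in $I_h^W$ for some set $W$ of at most $m\cdot2^{O(n)}$ nulls, in which the parent of each null is an individual or belongs to $W$.*
2. *If $\mathcal T$ is non-recursive, then $q$ has a match in $\mathit{chase}(\mathcal T,\mathcal A')$ for some $\mathcal A'\subseteq\mathcal A$ with at most $9^nm$ assertions.*
3. *If $\mathcal T$ is non-recursive and simple, the nulls in (1) can be chosen to have depth polynomial in $m$ and $n$.*

The proof is in the appendix. By (2), every answer under a non-recursive TBox is witnessed by a sub-ABox of at most exponential size. Reading these ABoxes as CQs gives a UCQ-rewriting. So FO-rewritability holds even without simplicity, and the exponential size of the CQs in Theorem 2 is the worst case.

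**Theorem 3.** *In $\textit{DL-Lite}^{\mathcal{HR}}_{\mathsf{non\text{-}rec}}$, consistency, instance checking and CQ answering are PSpace-complete in combined complexity.*

*Proof. Upper bound:* Let $W$ consist of all nulls within the depth bound of Lemma 2(3). Each has a name of polynomial length. We guess a match and verify that its facts are in $I_h^W$, by recursion on the layers.

- At a linear layer, guess a derivation backwards, storing one fact at a time. Then verify its first fact in $I_{i-1}^W$.
- At a join layer, verify in $I_{i-1}^W$ either the fact itself or, one after the other, two guessed premises.

At most $O(m+n)$ facts are stored at any time, so Savitch's theorem gives the bound.

*Lower bound:* Take a quantified Boolean formula $Q_1x_1\cdots Q_kx_k\,\phi$ with $\phi$ in conjunctive normal form, and let $\Sigma=\{0,1\}$. Obtain $F_k$ from $\phi$ by replacing $\wedge,\vee$ with $\sqcap,\sqcup$, each literal $x_i$ with $\exists(u^{k-i}\cdot u_1)$, and each literal $\neg x_i$ with $\exists(u^{k-i}\cdot u_0)$. A word of length $k$ is in $F_k$ iff it is a satisfying assignment. Define

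$$F_{i-1}:=\begin{cases}\exists c_0.F_i\sqcap\exists c_1.F_i&\text{if }Q_i=\forall,\\ \exists c_0.F_i\sqcup\exists c_1.F_i&\text{if }Q_i=\exists.\end{cases}$$

By Lemma 1, the TBox is simple and non-recursive. Taking $F_0$ as $\mathit{Goal}$, it entails $\mathit{Goal}(a)$ iff the formula is true. ∎

## 5. Relaxing the Restrictions

### 5.1 Dropping the condition on cycles

**Theorem 4.** *For guarded TBoxes with arbitrary recursion, consistency and instance checking are NLogSpace-complete in combined complexity.*

*Proof.* Both problems are NLogSpace-complete without CRIs [ACKZ09], which gives the lower bound.

By guardedness, every fact for a right factor follows by role inclusions from an ABox assertion. It therefore relates two individuals and can be verified in NLogSpace. We treat it as a side condition. Every rule then has one premise, derivations are sequences of facts, and a CRI can only replace one individual by another.

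Call a null *deep* if its depth is at least two. Induction on derivations shows the following.

- A fact that mentions an individual mentions no deep null.
- A role fact without individuals links a null to its parent.
- After a fact without individuals, no CRI is applied and no individual reappears.
- After a concept fact on a null, only this null and its descendants occur.

Hence a fact without deep nulls has a derivation that uses only elements of depth at most two. It can be guessed step by step in logarithmic space. This decides membership of $A(a)$ in the chase, and detects all disjointness violations without deep nulls.

Any other violation consists of two concept facts on a deep null $ep$, or of two role facts between such a null and its parent $e$. Cutting the derivations at their last occurrence of $p(e,ep)$ shows that $\{p(b,b')\}$ is inconsistent with the CRI-free part of $\mathcal T$. Conversely, for a role $p$ with this property, any $p$-fact in the chase leads to a violation.

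The property can be tested in NLogSpace by [ACKZ09]. To test whether some $p$-fact is derivable, guess a derivation. Store the current fact while it mentions an individual, and only its predicate afterwards. Since NLogSpace is closed under complement, the theorem follows. ∎

### 5.2 Dropping the guard

A loop over a simple role cannot apply a defined test at every step, so it is not obvious how to verify an exponentially long word. We label positions by the ruler sequence $0,1,0,2,0,1,0,3,\ldots$ A loop can then jump over half of a block, and a conjunction can check both halves.

**Theorem 5.** *For simple loop-recursive TBoxes, consistency is coNExpTime-complete. Instance checking and CQ answering are NExpTime-complete.*

*Proof. Upper bound:* Guess $W$ as in Lemma 2(1). Compute $I_h^W$ in time polynomial in $|W|+|\mathcal A|+n$, and guess a match.

*Lower bound:* We reduce from the following NExpTime-complete problem [Pap94, Ch. 20]. The input consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, a tile $\theta_0$, and $k\geq1$ in unary. The question is whether the $2^k\times2^k$ square can be tiled with $\theta_0$ at $(0,0)$, horizontal neighbours in $H$, and vertical neighbours in $V$.

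Put $\ell=2k$, and give the cell $(x,y)$ the number $z=x+2^ky$. Let $\Sigma=\Theta\times\{0,\ldots,\ell\}$, so that each letter has a *tile* and a *level*. The subscripts $\theta$, ${=}i$, ${<}i$, ${>}i$ and ${\ge}i$ denote the corresponding sets of letters.

Write $d+z$ for the $z$-th ancestor of a node $d$, and $\nu(z)$ for the largest $j$ such that $2^j$ divides $z$. Call $d$ *$i$-ruled* if $d+z$ has level $\nu(z)$ for $0<z<2^i$, and $d+2^i$ has level at least $i$. The role

$$\mathit{next}_i:=u\cdot u_{<i}^*\cdot[L_{\ge i}]$$

leads to the nearest proper ancestor of level at least $i$, if there is one.

*Checking one cell.* Let $d$ be $\ell$-ruled and $0\le z<2^\ell$. For $i<\ell$, the role $\mathit{next}_i$ leads from $d+z$ to $d+z'$, where $z'=(\lfloor z/2^i\rfloor+1)2^i$. The level of $d+z'$ is exactly $i$ iff bit $i$ of $z$ is $0$. The following concepts therefore hold at $d+z$ exactly when their names say so:

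$$\begin{aligned}
\mathit{Bit}_{i,0}&:=\exists\mathit{next}_i.L_{=i},& \mathit{Bit}_{i,1}&:=\exists\mathit{next}_i.L_{>i},\\
\mathit{LastCol}&:=\exists u.L_{\ge k},& \mathit{LastRow}&:=\exists\mathit{next}_k.L_{\ge\ell}.
\end{aligned}$$

Next define

$$\begin{aligned}
v_0&:=\mathit{next}_k\ \cup\ \mathit{next}_k\cdot u\cdot u_{<k}^*\cdot[L_{<k}],\\
v_{i+1}&:=[\mathit{Bit}_{i,0}]\cdot v_i\cdot[\mathit{Bit}_{i,0}]\ \cup\ [\mathit{Bit}_{i,1}]\cdot v_i\cdot[\mathit{Bit}_{i,1}]\qquad(i<k).
\end{aligned}$$

Suppose that $z$ is not in the last row. Then $v_0$ leads from $d+z$ to exactly the cells of the next row. The role $v_i$ keeps those that agree with $z$ on the lowest $i$ bits. Hence $v_k$ leads exactly to $d+(z+2^k)$. It follows that the concept

$$\mathit{Ok}:=\Big(\mathit{LastCol}\sqcup\bigsqcup_{(\theta,\theta')\in H}(L_\theta\sqcap\exists u.L_{\theta'})\Big)\sqcap\Big(\mathit{LastRow}\sqcup\bigsqcup_{(\theta,\theta')\in V}(L_\theta\sqcap\exists v_k.L_{\theta'})\Big)$$

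holds at $d+z$ iff the tile there is compatible with the next tile in its row and in its column, whenever these exist.

*Checking all cells.* Define

$$R_0:=\mathit{Ok}\sqcap\exists\mathit{next}_0,\qquad R_{i+1}:=R_i\sqcap\exists\mathit{next}_i.\big(L_{=i}\sqcap R_i\sqcap\exists\mathit{next}_i.L_{>i}\big)\quad(i<\ell).$$

We claim that an arbitrary node $d$ is in $R_i$ iff it is $i$-ruled and $d+z\in\mathit{Ok}$ for all $0\le z<2^i$. This is immediate for $i=0$.

For the step, $\mathit{next}_i$ leads from an $i$-ruled node $d$ exactly to $d+2^i$. So $d\in R_{i+1}$ iff both $d$ and $d+2^i$ are in $R_i$, the level of $d+2^i$ is $i$, and the level of $d+2^{i+1}$ exceeds $i$. Since $\nu(2^i)=i$ and $\nu(2^i+z)=\nu(z)$ for $0<z<2^i$, the claim follows.

Finally, let

$$\mathit{Goal}:=\exists(c\cdot c^*).(L_{\theta_0}\sqcap R_\ell).$$

If $d\in L_{\theta_0}\sqcap R_\ell$, then $d$ is $\ell$-ruled. Thus $\mathit{Ok}$ has its intended meaning at the nodes $d+z$, and their tiles form a solution. Conversely, a solution gives such a word $d$ of length $2^\ell+1$, whose first letter has level $\ell$. So $\mathit{Goal}(a)$ is entailed iff the square can be tiled.

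The TBox has polynomial size. Apart from tests, only base roles are appended or starred. By Lemma 1, the TBox is simple and loop-recursive. ∎

### 5.3 Dropping simplicity

With arbitrary right factors, a power $r^j$ can be defined with $O(\log j)$ CRIs by repeated squaring.

**Theorem 6.** *For non-recursive TBoxes with arbitrary right factors, consistency is coNExpTime-complete. Instance checking and CQ answering are NExpTime-complete.*

*Proof. Upper bound:* There are no loop layers, so Lemma 2(1) applies as in Theorem 5.

*Lower bound:* In the reduction for Theorem 5, replace each $r\cdot s^*$ by $r\cdot s_\ell$, where

$$s_0:=[N]\cup s,\qquad s_{j+1}:=s_j\cdot s_j.$$

The role $s_\ell$ follows at most $2^\ell$ steps of $s$, and the TBox is now non-recursive. Extensions can only shrink, so $\mathit{Goal}(a)$ still implies that a tiling exists. Conversely, the word built from a tiling has length $2^\ell+1$. Reaching and checking it takes at most $2^\ell$ iterations of any star, so $\mathit{Goal}(a)$ is still derived. ∎

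**Theorem 7.** *For loop-recursive TBoxes with arbitrary right factors, consistency, instance checking and CQ answering are 2ExpTime-complete.*

*Proof. Upper bound:* Call the ABox role assertions and the generating facts *primitive*. For each role name $t$, we build a regular expression $E_t$ over roles and their inverses. It has the property that $t(d,e)$ is in the chase iff some path of primitive facts from $d$ to $e$ matches $E_t$. Start with $E_t=t$ and process the layers in order.

- A linear layer adds to $E_t$, as alternatives, the expressions of all roles that imply $t$ through its role inclusions, taking converses where needed.
- A join layer adds the alternative $E_rE_s$ for each CRI $r\cdot s\sqsubseteq t$.
- For a loop layer, let $F$ be the union of the $E_s$ over its right factors $s\ne t$. Replace $E_t$ by $E_tF^*$, or by $(F^-)^*(E_t\cup E_t^-)F^*$ if $t\sqsubseteq t^-$ is present. If $t\cdot t\sqsubseteq t$ is present, then take the transitive closure.

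Each layer multiplies the size by $O(n)$, so the expressions have size $n^{O(n)}$.

Form an $\mathcal{ELI}$ TBox $\mathcal T'$ as follows. Keep the axioms $A\sqsubseteq A'$ and $A\sqsubseteq\exists p$. Replace each $\exists t\sqsubseteq A$ by axioms for an automaton for $E_t$, with fresh concept names $Q_y$ for its states: $\top\sqsubseteq Q_y$ for final $y$, $\exists r.Q_{y'}\sqsubseteq Q_y$ for transitions $(y,r,y')$, and $Q_y\sqsubseteq A$ for initial $y$.

By induction on derivations, $\mathcal T'$ and $\mathcal T$ derive the same primitive facts and the same facts for the original concept names. Hence $q$ has a match in $\mathit{chase}(\mathcal T,\mathcal A)$ iff $(\mathcal T',\mathcal A)$ entails the conjunctive two-way regular path query obtained by replacing each $t$ with $E_t$. Entailment of such queries is in ExpTime for Horn-$\mathcal{SHOIQ}$, and thus for $\mathcal{ELI}$ [ORŠ11]. Our instance has exponential size, which gives 2ExpTime.

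*Lower bound:* Fix an alternating machine that decides a 2ExpTime-complete language in exponential space [CKS81]. On a given input, write its configurations as words of length $K=2^k$ over an alphabet $\Gamma$, with $k$ polynomial in the input length. The scanned cell carries the state. Both end cells hold a marker $\Box$ and are never visited.

We may assume that each existential or universal configuration has two successors, numbered $0$ and $1$. The cells of successor $j$ are computed from three adjacent cells by a function $\delta_j:\Gamma^3\to\Gamma$, with $\delta_j(\alpha,\Box,\gamma)=\Box$.

Let $\Sigma=\Gamma\times\{0,1,2\}$, and call the second component of a letter its *tag*. Subscripts $j$ select letters by tag, and subscripts from $\Gamma$ select them by their first component. Let $w_0$ be $\Box$ followed by the initial configuration, all with tag $2$. Using a power for the blank cells, define a role $\mathit{init}$ that appends $w_0$. Then $\mathit{Init}:=\exists\mathit{init}^-.\mathit{Root}$ holds only at $w_0$. For $j\in\{0,1\}$, put

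$$\mathit{Ok}_j:=\bigsqcup_{\alpha,\beta,\gamma\in\Gamma}\big(L_{\delta_j(\alpha,\beta,\gamma)}\sqcap\exists u^{K+1}.L_\alpha\sqcap\exists u^{K}.L_\beta\sqcap\exists u^{K-1}.L_\gamma\big),$$

$$\mathit{down}_j:=(c_j\cdot[\mathit{Ok}_j])^K,\qquad \mathit{up}_j:=u_j^K.$$

Represent a node of the computation tree by $w_0$ followed by the later configurations on its branch, each tagged with its successor number. From an existential or universal node, $\mathit{down}_j$ leads exactly to successor $j$. The role $\mathit{up}_j$ leads from a $j$-th successor to its predecessor, and is undefined at all other nodes of the computation tree.

Define $\mathit{Ex}$, $\mathit{All}$ and $\mathit{Acc}$ as $\exists([N]\cup u)^{K-1}.L_X$, where $X$ is the set of letters with an existential, universal or accepting state, respectively. Finally, let

$$\begin{aligned}
\mathit{enter}&:=[\mathit{Ex}]\cdot(\mathit{down}_0\cup\mathit{down}_1)\ \cup\ [\mathit{All}]\cdot\mathit{down}_0,\\
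\mathit{leave}&:=(\mathit{up}_0\cup\mathit{up}_1)\cdot[\mathit{Ex}]\ \cup\ \mathit{up}_1\cdot[\mathit{All}],\\
\mathit{switch}&:=\mathit{up}_0\cdot[\mathit{All}]\cdot\mathit{down}_1,\\
\mathit{return}&:=[\mathit{Acc}]\cdot\mathit{leave}^*,\\
\mathit{Goal}&:=\exists\big(\mathit{init}\cdot(\mathit{enter}\cup\mathit{return}\cdot\mathit{switch})^*\cdot\mathit{return}\big).\mathit{Init}.
\end{aligned}$$

If the machine accepts, a depth-first traversal of a finite accepting subtree witnesses $\mathit{Goal}(a)$. Conversely, two invariants hold along any witnessing walk.

1. During a $\mathit{return}$ phase, the current configuration leads to acceptance.
2. If the walk is at or below successor $1$ of a universal node, then successor $0$ of that node leads to acceptance.

The test $[\mathit{Acc}]$ establishes (1), and $\mathit{leave}$ preserves it because of (2). The walk enters the subtree of successor $1$ of a universal node only by $\mathit{switch}$, directly after a $\mathit{return}$ phase that ends at successor $0$. So (1) maintains (2). The walk ends at $w_0$ in a $\mathit{return}$ phase, and hence the machine accepts.

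The TBox has polynomial size and is loop-recursive by Lemma 1. ∎

## 6. Related Work

The fragments studied here come from [AIOŠ18]. All references to numbered statements, and our correction, concern that arXiv version. We have not compared them with the other presentations of this work [AIOŠ18b, AIOŠ19, And24]. The coNP-hardness proof of [AIOŠ18] already uses fresh successors to simulate a conjunction. Lemma 1 makes this device systematic. A similar device is well known for $\mathcal{ELI}$ (see [ABO26]).

Unrestricted role inclusions are known to cause undecidability in grammar logics [BGM98], in $\mathcal{SHIQ}$ [HS04], and in $\mathcal{EL}$ with range restrictions [BBL08]. Theorem 1 adapts the classical argument by intersection of context-free languages to a fixed TBox with simple right factors.

Once Lemma 1 is available, the lower bound of Theorem 3 is a standard QBF encoding. PSpace-hardness is known for $\mathcal{ELI}$ with acyclic TBoxes [HL08], and Arpasi, Bednarczyk and Ortiz [ABO26] use such an encoding for their PSpace-complete stratified $\mathcal{ELI}$. Their logic, which allows loops $\exists r.A\sqsubseteq A$, is the closest relative of our simple loop-recursive TBoxes. It does not define new binary relations, whereas Theorem 5 depends on testing both ends of one.

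Kazakov [Kaz08] used role inclusions to describe exponentially long paths when proving $\mathcal{RIQ}$ 2ExpTime-hard. Ortiz, Rudolph and Šimkus [ORŠ10] showed that Horn-$\mathcal{SROIQ}$ is 2ExpTime-complete. These logics permit arbitrary cycles through concept inclusions, which loop-recursive TBoxes forbid at every CRI.

The lower bound of Theorem 7 combines succinct paths with the approach of Bienvenu, Calvanese, Ortiz and Šimkus [BCOŠ14]. They generate candidate computations in DL-Lite and verify them with a nested path query. They also give the translation of automata into $\mathcal{ELI}$ used in our upper bound.

Query answering under acyclic existential rules is NExpTime-complete [LMPS15]. This does not give Theorem 6, since our rules have a much more restricted shape, and our TBoxes may contain CRI-free cycles and have an infinite chase.

## 7. Discussion and Conclusions

We have determined the combined complexity of consistency for every combination of the restrictions of [AIOŠ18]. Among these combinations, exactly the guarded ones keep the complexity of DL-Lite, and they do so under arbitrary recursion. Simplicity does not keep rewritings small. For non-recursive TBoxes, it bounds the depth of the nulls that a query needs, and this accounts for the difference between PSpace and coNExpTime.

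Our lower bounds use existential axioms in two ways: to build a tree, and to turn derived concepts into right factors. An axiom such as $\mathrm{Venue}\sqsubseteq\exists\mathrm{locatedIn}$ will often do neither. It would be useful to find a weaker guard that admits such axioms and retains the bound of Theorem 4.

## Appendix

### Proof of Lemma 2

We trace a match backwards through the layers without unfolding any loop, and then rebuild it forwards with few nulls.

A *path fact* has the form $S^*(d,e)$, where $S$ is a set of simple, possibly inverse, roles. It is true in a set of facts if a possibly empty path of $S$-edges leads from $d$ to $e$. A *pattern* is a finite set of facts and path facts. It *maps into* $I$ if some function from its elements to those of $I$, fixing individuals, makes all its members true.

Let $P_h$ be the image of the given match. We construct patterns $P_{h-1},\ldots,P_0$ such that $P_i$ is true in $I_i$ and $|P_{i-1}|\le3|P_i|$. We also ensure the following, whichever ABox the sets $I_i^W$ are built from.

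> $(*)$ If $P_{i-1}$ maps into $I_{i-1}^W$, then $P_i$ maps into $I_i^{W'}$ for some $W'\supseteq W$ with at most $6(n+1)^2|P_i|$ additional nulls.

**Join and loop layers.** These layers change only a non-simple role $t$, so they do not affect the truth of path facts.

In a join layer, replace each fact of $P_i$ that is not in $I_{i-1}$ by two premises from which it was derived.

In a loop layer, let $S$ be the set of right factors. If $t\sqsubseteq t^-$ is absent, each $t(d,e)\in P_i$ arises from $t(d,e')$ and $S^*(e',e)$, both true in $I_{i-1}$ for some $e'$. If it is present, $t(d,e)$ arises from $S^*(d',d)$, $S^*(e',e)$, and one of $t(d',e')$ and $t(e',d')$. Replace $t(d,e)$ by these two or three members.

In both cases the replacements imply the original fact under the layer. So $(*)$ holds with $W'=W$.

**Linear layers.** Call the elements of $I_{i-1}$ *old*, and the other elements of $I_i$ *new*. Each role name generates nulls in at most one layer. Hence every element $e$ of $I_i$ is uniquely of the form $dw$, where $d=\rho(e)$ is old and $w$ is a word of role names generated in layer $i$. We call $d$ the *root* of $e$.

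Derivations in this layer are sequences of facts. After a concept fact on $e$, only $e$ and descendants generated from it occur. This has two consequences.

(a) A role fact between old elements is derived by role inclusions from a role fact of $I_{i-1}$ on the same elements. Any other role fact links a new null $ep$ to its parent $e$, and is derived by role inclusions from $p(e,ep)$.

(b) A concept fact on an old element $e$ is derived from one fact of $I_{i-1}$ that mentions $e$. A concept fact on a new null $e$ is derived from the generating fact of $e$. In both cases the derivation need generate only children of $e$. For a new null, start it at the last occurrence of the generating fact.

These derivations can be replayed from any copy of their first fact, provided that the required children are allowed.

Let $X$ be the set of elements of $P_i$. The pattern $P_{i-1}$ consists of:

- for each fact of $P_i$ on old elements only, a fact of $I_{i-1}$ from which it is derived;
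- for each new null $dpw\in X$ with root $d$, a fact of $I_{i-1}$ from which $p(d,dp)$ is derived;
- for each path fact $S^*(e,e')\in P_i$, the path fact $\bar S^*(\rho(e),\rho(e'))$.

Here $\bar S$ contains $S$ and all roles that imply a member of $S$ by role inclusions of the layer. These roles are simple.

The new path facts are true in $I_{i-1}$. This is trivial if $\rho(e)=\rho(e')$. Otherwise, by (a), a shortest $S$-path climbs from $e$ to $\rho(e)$, passes through old elements to $\rho(e')$, and descends to $e'$. Each member of $P_i$ contributes at most three members to $P_{i-1}$, and every root in $\rho(X)$ occurs in $P_{i-1}$.

To prove $(*)$, consider the forest formed by the paths from $\rho(e)$ to $e$, for $e\in X$. Mark the roots, the elements of $X$, and the nodes with at least two children in the forest. At most $3|X|\le6|P_i|$ nodes are marked. The unmarked nodes form chains, each directly above a marked node.

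Suppose that a chain contains a node $e$ above a node $e'$ with the same last letter. Delete the nodes strictly below $e$ down to and including $e'$, and attach the child of $e'$ to $e$. Repeat until every chain has at most $n$ nodes. At most $6(n+1)|P_i|$ nodes remain. Each surviving new node keeps its last letter, and its parent is either the same root as before or a new node with the same last letter as its former parent.

Let $g$ map $P_{i-1}$ into $I_{i-1}^W$. Send a surviving node with root $d$ to $g(d)w'$, where $w'$ is spelled by its shortened path. Obtain $W'$ by adding to $W$ the nulls among these images and the children of all images. This adds at most $6(n+1)^2|P_i|$ nulls.

All images occur in $I_i^{W'}$. For children of roots this follows from the second part of $P_{i-1}$, and for deeper nodes from (b), by induction. The facts of $P_i$ are preserved by (a) and (b), since adjacent marked nodes remain adjacent.

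For a path fact, take a shortest witnessing path. Its parts inside the forest start, turn and end at marked nodes, so they traverse each chain completely or not at all. Shortening only removes edges from these parts. Each remaining edge keeps its letter and direction, and so is still an $S$-edge by (a). The part between the roots is supplied by $\bar S^*(\rho(e),\rho(e'))$. This proves $(*)$.

**Statements (1) and (2).** The pattern $P_0$ maps into $\mathcal A$ by the identity. Starting from $W=\emptyset$, apply $(*)$ for $i=1,\ldots,h$. Since $|P_i|\le9^nm$ and $h\le2n$, this uses $m\cdot2^{O(n)}$ nulls. By construction, the parent of each is an individual or is also in the set. This gives (1).

If $\mathcal T$ is non-recursive, no path facts arise. Then $P_0\subseteq\mathcal A$, and the same argument over $\mathcal A'=P_0$ gives (2).

**Statement (3).** Let $\mathcal T$ be simple and non-recursive. Consider sequences of role inclusions and CRIs in which the head of each axiom is the leftmost name of the next. Let $\omega(t)$ be one plus the largest number of CRIs in such a sequence whose last head is $t$, and $\omega(t)=1$ if there is no such sequence.

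No CRI occurs twice in a sequence, so $\omega(t)\le n$. Simple roles have weight $1$. Consequently, $\omega(r)\le\omega(t)$ for each role inclusion from $r$ to $t$, and $\omega(r)+\omega(s)\le\omega(t)$ for each CRI $r\cdot s\sqsubseteq t$.

View a pattern as an undirected graph in which a $t$-fact is an edge of length $\omega(t)$. The graph $P_h$ is connected and has diameter at most $mn$. Passing from $P_i$ to $P_{i-1}$ preserves connectedness and increases the diameter by at most $2n$:

- In a join layer, edges are replaced by paths of no greater length. Each added element is within distance $n$ of an element of $P_i$.
- In a linear layer, $\rho$ contracts each edge or sends it to an edge of no greater length. Each element of $P_{i-1}$ belongs to $\rho(X)$ or is adjacent to it.

All patterns thus have diameter at most $D=mn+4n^2$.

Now consider the forest for a linear layer. If $X$ contains an old element, then by connectedness and (a), every new null in $X$ is at most $D$ steps below its root. Otherwise $X$ is a subtree of height at most $D$, separated from its root by at most one chain, and this chain is shortened to at most $n$ nodes.

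Including the added children, each application of $(*)$ therefore increases the maximal depth by at most $D+n+2$. The final depth is at most $2n(D+n+2)$. ∎
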